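# Linesearch methods for equilibrium and fixed point problems without bounded subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linesearch method of Anh and Thanh seeks a solution of a continuous pseudomonotone equilibrium problem on a closed convex set $C\subset\mathbb R^s$ that is also a common fixed point of nonexpansive mappings $S_k$. Its analysis assumes that the subgradients stay bounded. We ask for which sets $C$ this assumption can be deleted while the other hypotheses are kept, including pointwise convergence of the $S_k$ to a mapping with no additional fixed points. For a polyhedron, it can be deleted if and only if every two facets that share a segment form an obtuse angle. It can also be deleted for all planar, smooth or strictly convex sets. On boxes, orthants and simplices of dimension at least three, the method can converge to a non-solution whatever its parameters, even for strongly convex minimization with least-norm subgradients. Any fixed under-relaxation of the projection step restores convergence on every closed convex set. For the relaxed method with an interior starting point, we bound the linesearch gap in terms of the modulus of continuity. For a fixed Mann weight, the constant in this bound must grow exponentially with the dimension.

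**AMS 2020 Mathematics subject classification:** 65K10, 65K15, 90C25, 90C33.

**Keywords.** Equilibrium problem, nonexpansive mappings, Armijo-type linesearch, unbounded subgradients, Macbeath region.

## 1 Introduction

Throughout, $C\subset\mathbb R^s$ is closed and convex with nonempty interior. The last condition costs nothing, since $\mathbb R^s$ can be replaced by the affine hull of $C$. We write $Pr_C$ for the projection onto $C$ and $N_C$ for its normal cone. A bifunction $f:C\times C\to\mathbb R$ with $f(x,x)=0$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le 0$. Put

$$Sol(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad \partial_2f(z,z)=\{v:\langle v,u-z\rangle\le f(z,u)\ \ \forall u\in C\}.$$

Given mappings $S_k:C\to C$, Anh and Thanh [1] consider the problem

$$\text{Find } x^*\in\Omega:=\bigcap_{k\ge0}Fix(S_k)\cap Sol(f,C)\tag{1.1}$$

under the following conditions.

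- $A_1$. $f$ is pseudomonotone and continuous on $C\times C$.
- $A_2$. $\Omega\ne\emptyset$.
- $A_3$. Every $f(x,\cdot)$ is convex and subdifferentiable on $C$.
- $A_4$. Subgradients $v^k\in\partial_2f(z^k,z^k)$ taken along a bounded sequence $\{z^k\}$ are bounded.
- $A_5$. Every $S_k$ is nonexpansive.
- $A_6$. $S_k\to S$ pointwise, and $Fix(S)=\bigcap_kFix(S_k)$.

Condition $A_6$ is introduced inside the proof in [1], at (3.25). Some such condition is needed, as the case $C=\mathbb R$, $f=0$, $S_0=0$, $S_k=I$ for $k\ge1$ shows.

Our subject is $A_4$. Adding an element of $N_C(z)$ to a subgradient gives another subgradient, so for $C\neq\mathbb R^s$ the condition has to be read as a demand on the subgradients actually chosen. The method of [1] descends from that of Solodov and Svaiter [12]. Related linesearch methods [4, 5, 13] obtain the bound by requiring $f$ to be defined beyond $C$, on an open set or on the whole space. This excludes entropy and square-root costs on an orthant.

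For convex minimization without a fixed point constraint, Lipschitz assumptions have been avoided by normalized steps (Shor's analysis, extended by Grimmer [6]), by Renegar's radial transformation [10], and, under growth conditions on the subgradients, by the gliding method of Zhu, Zhang and Xia [14]. To our knowledge, it has not been asked whether $A_4$ is needed for the method of [1].

The answer depends on the angles of $C$. A very large subgradient gives a very short step, but that step points into $C$, where subgradients are smaller. The fixed point step can pull the iterate back towards the boundary. Under $A_1$–$A_3$, $A_5$ and $A_6$, we prove the following.

1. On a polyhedron, $A_4$ can be deleted exactly when every two facets that share a segment form an obtuse angle. It can also be deleted when every non-extreme boundary point of $C$ has a unique supporting hyperplane, and hence whenever $s\le2$ (Theorem 3.1).
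2. If the projection step is under-relaxed by any fixed factor, $A_4$ can be deleted for every $C$. With an interior starting point, subdifferentiability can be deleted too, and an explicit rate holds (Theorem 3.3). For a fixed Mann weight, the exponential dependence of its constant on $s$ is unavoidable (Proposition 3.4).

We do not obtain a complete classification of non-polyhedral sets for the unrelaxed method.

Section 2 states the algorithm and three lemmas. Section 3 contains the main results, and Section 4 applies them to variational inequalities.

## 2 Preliminaries

For $\theta=1$, the following scheme is Algorithm 2.1 of [1]. Under-relaxation is a classical device, and using it to keep away from the boundary is in the spirit of [14].

**Algorithm 2.1.** Fix $x^0\in C$, $\gamma\in(0,1)$, $0<\sigma<\beta/2$, $\{\alpha_k\}\subset[a,b]\subset(0,1)$ and $\theta\in(0,1]$. Write

$$y(x)=\operatorname{argmin}\{f(x,y)+\tfrac\beta2\|y-x\|^2:y\in C\},\qquad r(x)=x-y(x).$$

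*Step 1.* Compute $y^k=y(x^k)$. If $r(x^k)=0$, put $w^k=x^k$ and go to Step 3.

*Step 2.* Let $t_k$ be the largest of $\gamma,\gamma^2,\dots$ for which $z^k=x^k-t_kr(x^k)$ satisfies

$$f(z^k,y^k)\le-\sigma\|r(x^k)\|^2.\tag{2.1}$$

Choose $v^k\in\partial_2f(z^k,z^k)$, and put $H_k=\{u:\langle v^k,u-z^k\rangle\le0\}$ and $w^k=Pr_{C\cap H_k}(x^k)$.

*Step 3.* Put $\hat w^k=(1-\theta)x^k+\theta w^k$ and $x^{k+1}=\alpha_k\hat w^k+(1-\alpha_k)S_k(\hat w^k)$.

We write $d_k=\|x^k-w^k\|$. The *linesearch gap* is $\Delta_k=\langle v^k,x^k-z^k\rangle$, with $\Delta_k=0$ if $r(x^k)=0$. The first lemma collects the parts of the usual analysis (compare [1, 12]) that survive without $A_4$.

**Lemma 2.2.** *Assume $A_1$–$A_3$ and $A_5$.*

*(a) The mapping $y(\cdot)$ is well defined and continuous, and $r(x)=0$ if and only if $x\in Sol(f,C)$.*

*(b) The algorithm is well defined. If $r(x^k)\ne0$, then*

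$$\|v^k\|d_k\ge\langle v^k,x^k-w^k\rangle=\Delta_k\ge\sigma t_k\|r(x^k)\|^2.\tag{2.2}$$

*(c) For every $x^*\in\Omega$,*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\theta d_k^2-a(1-b)\|\hat w^k-S_k(\hat w^k)\|^2.\tag{2.3}$$

*In particular, $d_k\to0$ and $x^{k+1}-x^k\to0$.*

*(d) Assume also $A_6$. Either $\{x^k\}$, $\{y^k\}$ and $\{w^k\}$ converge to one point of $\Omega$, or $\|r(x^k)\|$, $t_k$ and $\Delta_k$ are bounded away from zero for large $k$, and $\|v^k\|\to\infty$.*

**Proof.** (a) Let $x$ range over a compact subset of $C$, and let $B$ bound $|f(x,u)|$ for $u\in C$ with $\|u-x\|\le1$. By convexity, $f(x,y)\ge-B\|y-x\|$ when $\|y-x\|\ge1$. So $y(x)$ exists and is unique. Comparison with $y=x$ gives

$$f(x,y(x))\le-\tfrac\beta2\|r(x)\|^2.\tag{2.4}$$

Hence $\|r(x)\|\le\max\{1,2B/\beta\}$. The mapping $y(\cdot)$ is thus locally bounded with closed graph, so it is continuous.

If $r(x)=0$, then for $u\in C$ and $0<\tau\le1$,

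$$f(x,u)\ge\tau^{-1}f(x,x+\tau(u-x))\ge-\tfrac{\beta\tau}2\|u-x\|^2.$$

Letting $\tau\to0$ gives $x\in Sol(f,C)$. The converse follows from (2.4).

(b) The linesearch ends by (2.4) and continuity. We have $\langle v^k,z^k-y^k\rangle\ge\sigma\|r(x^k)\|^2$ and $x^k-z^k=\frac{t_k}{1-t_k}(z^k-y^k)$, which gives the last inequality in (2.2). For $x^*\in Sol(f,C)$, pseudomonotonicity gives $\langle v^k,x^*-z^k\rangle\le f(z^k,x^*)\le0$. Thus $x^*\in C\cap H_k$. Since $x^k\in C\setminus H_k$, the point $w^k$ lies on the boundary of $H_k$. This gives the equality in (2.2).

(c) The projection satisfies $\|w^k-x^*\|^2\le\|x^k-x^*\|^2-d_k^2$. Hence $\|\hat w^k-x^*\|^2\le\|x^k-x^*\|^2-\theta d_k^2$. Expanding $\|x^{k+1}-x^*\|^2$ and using $A_5$ gives (2.3).

(d) Suppose that $\liminf\|r(x^k)\|=0$. Then a subsequence converges to some $\bar x\in Sol(f,C)$. Along it, $\hat w^k\to\bar x$ and $S_k(\hat w^k)\to S(\bar x)$. By (2.3) and $A_6$, $\bar x\in\Omega$. Then (2.3) gives $x^k\to\bar x$, and so $y^k,w^k\to\bar x$.

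Otherwise $\|r(x^k)\|\ge\varepsilon>0$ for large $k$. By (2.4) and the uniform continuity of $f$ on bounded sets, the test (2.1) holds for all steps below a positive number independent of $k$. So $t_k$ is bounded away from zero, and (2.2) gives the rest. ∎

Fix $x^*\in\Omega$ and put $R=\|x^0-x^*\|$. Choose $R_1>R$ so that the closed ball $B(x^*,R_1)$ contains $y(x)$ for all $x\in C\cap B(x^*,R)$. The compact convex set

$$D=C\cap B(x^*,R_1)$$

contains all the points $x^k,y^k,z^k,w^k,\hat w^k,S_k(\hat w^k)$. Let $\omega$ be a continuous, concave, nondecreasing function on $[0,\infty)$, vanishing exactly at $0$, such that

$$f(z,u)\le\omega(\|u-z\|),\qquad \forall z,u\in D.\tag{2.5}$$

Such a function exists by uniform continuity. The next inequality is our substitute for $A_4$.

**Lemma 2.3.** *If $r(x^k)\ne0$, then*

$$(1-\gamma)\langle v^k,u-x^k\rangle\le\omega(\|u-x^k\|),\qquad\forall u\in D.$$

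**Proof.** The point $u'=(1-t_k)u+t_ky^k$ lies in $D$, and $u'-z^k=(1-t_k)(u-x^k)$. Hence $(1-t_k)\langle v^k,u-x^k\rangle\le f(z^k,u')\le\omega(\|u-x^k\|)$. Since $1-t_k\ge1-\gamma$ and $\omega\geq0$, the claim follows. ∎

We call a polyhedron *obtuse* if, whenever two facets contain a common nondegenerate segment, their outer normals have positive inner product.

We say that $C$ has *property (W)* if there are $c\in C$, orthonormal vectors $e_1,e_2,e_3$, and numbers $\varepsilon>0$ and $\kappa\in(0,1]$ such that:

- $\langle e_2,u-c\rangle\ge0$ and $\langle e_3,u-c\rangle\ge0$ for all $u\in C$;
- $c+pe_1+qe_2+he_3\in C$ whenever $0\le p\le2\varepsilon$, $0\le q\le\varepsilon$ and $0\le h\le\kappa q$.

**Lemma 2.4.** *A polyhedron that is not obtuse has property (W).*

**Proof.** Let $T\ne\mathbb R^s$ be a closed convex cone with interior, and let $T^*=\{m:\langle m,u\rangle\ge0\ \forall u\in T\}$. Then $\operatorname{int}T\cap T^*\ne\emptyset$. Indeed, otherwise some $\xi\ne0$ would be nonnegative on $T$ and nonpositive on $T^*$. This would give $\xi\in T^*$ and $\|\xi\|^2\le0$.

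Let two facets with inner normals $m_1,m_2$ share a segment, and suppose $\langle m_1,m_2\rangle\le0$. Let $c$ be the midpoint of the segment, $e_1$ its unit direction, and $K$ the tangent cone of $C$ at $c$. Then $\pm e_1\in K$ and $m_1\in K^*\setminus\operatorname{int}K$.

Take $m_0\in\operatorname{int}K\cap K^*$. The segment $[m_0,m_1]\subset K^*$ meets the boundary of $K$. It avoids $0$, because $\langle m_0,\cdot\rangle$ is positive on it. So there is a unit vector $e_2\in K^*$ on the boundary of $K$.

Let $T$ be the tangent cone of $K$ at $e_2$, and take a unit vector $e_3\in\operatorname{int}T\cap T^*$. Since $T$ contains $K$ and $\pm e_2$, we have $e_3\in K^*$, and $e_1,e_2,e_3$ are orthonormal. As $K$ is polyhedral, $e_2+\kappa e_3\in K$ for some $\kappa\in(0,1]$. Finally, $C-c$ is contained in $K$ and coincides with it near $0$. ∎

## 3 Convergence Results

We call $C$ *safe* if Algorithm 2.1 with $\theta=1$ converges to a point of $\Omega$ for all data satisfying $A_1$–$A_3$, $A_5$, $A_6$, all parameters and starting points, and all choices of $v^k$.

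**Theorem 3.1.**

*(a) A polyhedron is safe if and only if it is obtuse.*

*(b) If every non-extreme boundary point of $C$ has a unique supporting hyperplane, then $C$ is safe.*

*(c) Suppose that $C$ has property (W), and let $\beta,\gamma,\sigma,\{\alpha_k\}$ be any admissible parameters. There are a continuous, strongly convex, subdifferentiable function $g:C\to\mathbb R$, a projection $S$ onto a segment of $C$, and a point $x^0\in C$ with the following property. The data $f(x,y)=g(y)-g(x)$ and $S_k=S$ satisfy $A_1$–$A_3$, $A_5$, $A_6$, but Algorithm 2.1 with $\theta=1$ and least-norm subgradients converges to a point outside $Sol(f,C)$.*

Part (b) covers all sets with $s\le2$, all smooth or strictly convex sets, and the Lorentz cones. By (a), the regular octahedron, dodecahedron and icosahedron are safe, while no box, orthant or simplex of dimension at least three is safe. By (c), the cone of positive semidefinite matrices of order at least three is not safe: take three diagonal matrix units as $e_1,e_2,e_3$.

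**Proof.** Steps 1–4 prove (b) and the sufficiency in (a). Steps 5–7 prove (c), which gives the necessity in (a) by Lemma 2.4.

For Steps 1–4, suppose that a run with $\theta=1$ does not converge to a point of $\Omega$. Then the second alternative of Lemma 2.2(d) holds. Since $d_k\to0$ and $d_k>0$ for large $k$, infinitely many $k$ satisfy

$$d_{k+1}\le d_k.\tag{3.1}$$

Put $n^k=v^k/\|v^k\|$ and $\xi^k=(x^k-w^k)/d_k$. In Steps 1–4, limits are taken along a subsequence of the indices satisfying (3.1), refined when needed. We may assume that

$$x^k\to\bar x,\qquad n^k\to n,\qquad n^{k+1}\to n',\qquad\xi^k\to\xi.$$

Then $w^k,x^{k+1}\to\bar x$ and $y^k,y^{k+1}\to\bar y:=y(\bar x)\ne\bar x$. Put $\bar z=(\bar x+\bar y)/2$.

**Step 1.** *Both $n$ and $n'$ lie in $N_C(\bar x)\cap N_C(\bar z)$.*

*Proof of Step 1.* Divide the inequality of Lemma 2.3 by $\|v^k\|\to\infty$. This gives $n\in N_D(\bar x)$, and $N_D(\bar x)=N_C(\bar x)$ because $R_1>R$. Next,

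$$0<t_k\langle v^k,x^k-y^k\rangle=\Delta_k\le f(z^k,x^k)\le\omega(2R_1),$$

and $t_k$ is bounded away from zero. So $\langle n,\bar x-\bar y\rangle=0$, whence $n\in N_C(\bar z)$. The same argument at index $k+1$ applies to $n'$.

**Step 2.** *We have $\langle n,\xi\rangle>0$. Moreover $\xi=\mu n+\eta$, where $\mu>0$ and $\eta$ is a limit of vectors $\eta^k\in N_C(w^k)$.*

*Proof of Step 2.* Fix $c\in\operatorname{int}C$. By Step 1, $\langle n,c-\bar x\rangle<0$. So there is $\delta>0$ with $\langle n^k,c-w^k\rangle\le-\delta$ for large $k$. In particular $c\in\operatorname{int}C\cap\operatorname{int}H_k$. The sum rule for normal cones [11, Corollary 23.8.1] gives

$$\xi^k=\mu_kn^k+\eta^k,\qquad\mu_k\ge0,\quad\eta^k\in N_C(w^k).$$

Taking the inner product with $c-w^k$ yields $\mu_k\delta\le\|c-w^k\|$. We may therefore assume that $\mu_k\to\mu$ and $\eta^k\to\eta$. Since $x^k\in C$, we have $\langle\eta^k,\xi^k\rangle\le0$. Thus $1=\|\xi\|^2\le\mu\langle n,\xi\rangle$.

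**Step 3.** *If $\zeta^k\to\zeta$ and $w^k+d_k\zeta^k\in C$ for large $k$, then $\langle n',\zeta\rangle\le0$. In particular, $\langle n',\xi\rangle\le0$.*

*Proof of Step 3.* The point

$$x^{k+1}+\alpha_kd_k\zeta^k=\alpha_k(w^k+d_k\zeta^k)+(1-\alpha_k)S_k(w^k)$$

lies in $C$, and hence in $D$ for large $k$. Lemma 2.3 at index $k+1$ gives

$$(1-\gamma)\alpha_k\,d_k\|v^{k+1}\|\,\langle n^{k+1},\zeta^k\rangle\le\omega(d_k\|\zeta^k\|)\to0.$$

By (3.1) and (2.2), $d_k\|v^{k+1}\|\ge\Delta_{k+1}$, which is bounded away from zero. As $\alpha_k\ge a$, the first claim follows. For the second, take $\zeta^k=\xi^k$.

**Step 4.** *The sets in (b) and the obtuse polyhedra are safe.*

*Proof of Step 4.* By Step 1, $\bar z$ is a non-extreme boundary point. Under the hypothesis of (b) we get $n=n'$, and Steps 2 and 3 contradict each other.

Now let $C$ be an obtuse polyhedron. Let $\pi_i$ be the unit outer normal of its $i$th facet, and let $\ell_i(u)$ be the distance from $u\in C$ to the hyperplane of that facet. We may assume that each ratio $\ell_i(w^k)/d_k$ has a limit in $[0,\infty]$. Let $J$ be the set of $i$ for which this limit is $0$, and let $N_J$ be the cone generated by $\{\pi_i:i\in J\}$.

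For large $k$, every constraint active at $w^k$ belongs to $J$. So $\eta\in N_J$. If $\langle\pi_i,\zeta\rangle\le0$ for all $i\in J$, then $w^k+d_k\tau\zeta\in C$ for some fixed $\tau>0$ and all large $k$. Step 3 gives $\langle n',\zeta\rangle\le0$. By Farkas' lemma, $n'\in N_J$.

The face $G=\{u\in C:\ell_i(u)=0\ \forall i\in J\}$ contains $\bar x$. There are two cases.

*Case 1: $G=\{\bar x\}$.* By Hoffman's bound [7], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Hence $\|w^k-\bar x\|=o(d_k)$, and $\xi=\lim(x^k-\bar x)/d_k$. Since $n\in N_C(\bar x)$, we get $\langle n,\xi\rangle\le0$. This contradicts Step 2.

*Case 2: $G$ contains a segment.* Then $\langle\pi_i,\pi_j\rangle>0$ for $i,j\in J$, so $\langle n',\eta\rangle\ge0$. The vectors $n,n'$ are nonzero nonnegative combinations of normals of facets through $\bar z$. All these facets contain $[\bar x,\bar y]$, so $\langle n',n\rangle>0$. Therefore $\langle n',\xi\rangle=\mu\langle n',n\rangle+\langle n',\eta\rangle>0$. This contradicts Step 3, and Step 4 is proved.

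We turn to (c). We first construct a trajectory and then find a function that generates it.

The algorithm commutes with the change of variables $x\mapsto c+\varepsilon x$ if $f$ is multiplied by $\varepsilon^2$. So we may take $c=0$ and $\varepsilon=1$ in (W). Write $p(u),q(u),h(u)$ for the inner products of $u$ with $e_1,e_2,e_3$, and $(p,q,h)$ for $pe_1+qe_2+he_3$. Then $q,h\ge0$ on $C$, and

$$W=\{(p,q,h):1\le p\le2,\ 0<q\le1,\ 0\le h\le\kappa q\}\subset C.$$

Let $S$ be the projection onto $[0,2e_1]$. Choose $L$ so large that the numbers $\rho_0=\beta/(L+\beta)$ and $\rho=1-\gamma(1-\rho_0)$ satisfy

$$\rho_0\le\rho/4,\qquad\tfrac L2(\rho^2-\rho_0^2)\ge\sigma.\tag{3.2}$$

A *move* from $x=x^k\in W$ with *tilt* $\nu=\nu^k$ consists of

$$z=\rho x,\quad\mu=\frac{(1-\rho)\langle z+\nu,x\rangle}{\|z+\nu\|^2},\quad w=(1-\rho\mu)x-\mu\nu,\quad x^{k+1}=\alpha_kw+(1-\alpha_k)S(w).\tag{3.3}$$

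If $w=(p,q,h)\in W$, then $x^{k+1}=(p,\alpha_kq,\alpha_kh)\in W$.

Call the tilt *admissible* if $\|\nu\|\ge100$ and $|\langle\nu,x\rangle|\le\rho/2$. Since $1\le\|x\|^2\le6$, an admissible tilt satisfies $\rho/2\le\langle z+\nu,x\rangle\le7$ and $\|\nu\|/2\le\|z+\nu\|\le2\|\nu\|$. With $c_0=\rho(1-\rho)/8$, it follows that

$$\frac{c_0}{\|\nu\|^2}\le\mu\le\frac{28}{\|\nu\|^2}<\frac12.\tag{3.4}$$

**Step 5.** *There is an infinite sequence of admissible moves from $x^0=(2,1,0)$ such that all $x^k,w^k$ lie in $W$ and $x^k\to\bar pe_1$ with $\bar p\ge1$.*

*Proof of Step 5.* We proceed in rounds $j=1,2,\dots$. Put

$$\Lambda_j=100\cdot2^j,\qquad\varepsilon_j=\frac{\rho^2c_0}{2\Lambda_j^2}.$$

Round $j$ starts at a point $(p,\bar q,0)\in W$ with $p\ge1+2^{1-j}$. Choose $N\ge1$ with $\Lambda_jb^N\le\varepsilon_j^2/16$, and then choose a large number $T$. Constants in $O(\cdot)$ may depend on everything chosen before $T$.

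The round begins with $N$ *waiting moves*, the $i$th having tilt $-T^{N+1-i}e_3$. By (3.4), the $i$th move, if admissible, has the following effects:

- it lowers $p$ by $O(T^{-2})$;
- it multiplies $q$ by a factor in $[a/2,b]$;
- it raises $h$, at $w$ and at the next iterate, by at most $28T^{-(N+1-i)}$.

Inductively, before the $i$th move we have $|\langle\nu,x\rangle|=T^{N+1-i}h\le28N/T$. Throughout these moves, $q\ge(a/2)^N\bar q$ and $h\le28N/T$. So for large $T$ all waiting moves are admissible, their points $x^k,w^k$ stay in $W$, and together they lower $p$ by at most $2^{-j-1}$. They end at a point with $\Lambda_jq\le\varepsilon_j^2/16$ and $0<h=O(1/T)$.

The round ends with one *reset move*, with tilt $-\Lambda_je_2+\zeta e_3$. For large $T$, this tilt is admissible for every $\zeta\in[0,1]$, and (3.4) gives $\mu\ge c_0/(2\Lambda_j^2)$. The number

$$h(w)=(1-\rho\mu)h-\mu\zeta$$

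depends continuously on $\zeta$. It is positive at $\zeta=0$ and negative at $\zeta=2\Lambda_j^2h/c_0$. So we can choose $\zeta=O(1/T)$ with $h(w)=0$.

We then have $0<q(w)\le q+28/\Lambda_j\le29/\Lambda_j$. The reset move lowers $p$ by $\rho\mu p$, which lies between $\varepsilon_j/\rho$ and $56/\Lambda_j^2\le2^{-j-1}$. Hence $w\in W$, and the next iterate is a valid start for round $j+1$.

Along the whole sequence, $p$ decreases and stays at least $1$. In round $j+1$ the iterates satisfy $h\le q\le29/\Lambda_j$. This proves the claim.

**Step 6.** *Put*

$$\phi_k(u)=\langle\nu^k,u-z^k\rangle-\tfrac14\|u-z^k\|^2,\qquad Z_k=\{0\}\cup\{\rho_0x^i:i\ge0\}\cup\{z^i:i\ne k\}.$$

*If $T$ is large enough in each round, then $\sup_C\phi_k\to0$, and $\sup_{Z_k}\phi_k<0$ for every $k$.*

*Proof of Step 6.* Let move $k$ belong to round $j$, and let $u\in C$. Put $\tau=\|u-z^k\|$. Since $q(u),h(u)\ge0$, the number $\langle\nu^k,u-z^k\rangle$ is at most $28N/T$ for a waiting move, and at most $\Lambda_jq(z^k)+\zeta\tau$ for the reset move. For large $T$, both cases give

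$$\phi_k(u)\le\frac{\varepsilon_j^2}{16}+\frac{\varepsilon_j\tau}{16}-\frac{\tau^2}4.$$

Hence $0\le\sup_C\phi_k\le\varepsilon_j^2$, and $\phi_k(u)\le-\varepsilon_j^2/8$ whenever $\tau\ge\varepsilon_j$.

The condition $\tau\ge\varepsilon_j$ holds for $u=0$ and $u=\rho_0x^i$, because there $p(u)\le\rho/2$, while $p(z^k)\ge\rho$. It also holds for the points $z^i$ of other rounds. Indeed, a reset move of round $j-1$ or $j$ separates them from $z^k$, and this move lowers $p(z)$ by at least $\varepsilon_j$.

There remain the finitely many other points $z^i$ of round $j$. Their $q$-coordinates differ from $q(z^k)$ by at least $\chi=\rho(1-b)(a/2)^N\bar q$, which does not depend on $T$. If move $k$ is the reset move, then $q(z^i)>q(z^k)$, so $\langle\nu^k,z^i-z^k\rangle\le\zeta h(z^i)$. For both kinds of move we obtain $\phi_k(z^i)\le O(1/T)-\chi^2/4$, which is negative for large $T$.

**Step 7.** *The sequence of Step 5 is a run of the algorithm for a function $g$ as in (c).*

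*Proof of Step 7.* Choose $\delta_k>0$ with $\delta_k\to0$ and $\phi_k+\delta_k\le0$ on $Z_k$. Define

$$g(u)=\tfrac L2\|u\|^2+L\max\Big\{0,\ \sup_k\big(\phi_k(u)+\delta_k\big)\Big\},\qquad u\in C.$$

This is a supremum of quadratic functions with Hessians $LI$ or $\frac L2I$, so it is strongly convex. Because $\sup_C(\phi_k+\delta_k)\to0$, it is a uniform limit of finite maxima, and the supremum defining it is attained at every point. Thus $g$ is continuous and subdifferentiable on $C$.

We have $g\ge\frac L2\|\cdot\|^2$, with equality at $0$ and at every $\rho_0x^k$. So $Sol(f,C)=\Omega=\{0\}$, and the required assumptions hold. The point $\rho_0x^k\in C$ minimizes $\frac L2\|y\|^2+\frac\beta2\|y-x^k\|^2$, so $y(x^k)=\rho_0x^k$. The first trial point of the linesearch is therefore $\rho x^k=z^k$. It is accepted, since by (3.2),

$$f(z^k,y^k)\le-\tfrac L2(\rho^2-\rho_0^2)\|x^k\|^2\le-\sigma\|r(x^k)\|^2.$$

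At $z^k$, the term $\phi_k+\delta_k$ is positive and all the other terms are nonpositive. As their upper bounds tend to zero, only the $k$th term is active on a neighbourhood of $z^k$ in $C$. Hence

$$\partial_2f(z^k,z^k)=v^k+N_C(z^k),\qquad v^k:=L(z^k+\nu^k).$$

By (3.3), $z^k-\rho\mu v^k/L=\rho w^k\in C$. So $v^k$ has nonnegative inner product with every element of $N_C(z^k)$, and it is the least-norm subgradient. Finally, (3.3) says that $w^k=Pr_{H_k}(x^k)$. Since $w^k\in C$, it equals $Pr_{C\cap H_k}(x^k)$. The algorithm thus produces $\{x^k\}$, whose limit $\bar pe_1$ is not a solution. ∎

**Remark 3.2.** The failure in (c) is caused by the fixed point step. If $S_k=I$ and $\theta=1$, then $A_1$–$A_3$ give convergence to a solution on every $C$.

Indeed, suppose not, so that $\|v^k\|\to\infty$ and $x^{k+1}\ne x^k$ for large $k$. If $B(c,\varrho)\subset C$, then $\langle v^k,c-z^k\rangle+\varrho\|v^k\|\le\max_{B(c,\varrho)}f(z^k,\cdot)$, which is bounded. So $c\in H_k$ for large $k$, and $\|x^k-c\|$ is eventually nonincreasing. As this holds for every $c\in\operatorname{int}C$, the sequence converges to some $\bar x$.

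Let $\xi$ be a cluster point of $(x^k-\bar x)/\|x^k-\bar x\|$, taken over the indices with $x^k\ne\bar x$. The inequalities $\|\bar x-c\|\le\|x^k-c\|$ give $\xi\in N_C(\bar x)$. Since $x^k\in C$, we get $\|\xi\|^2\le0$, a contradiction. This last argument is a finite-dimensional instance of the directional results for Fejér* sequences in [2, Section 5].

We next show that a small change in the algorithm removes every geometric restriction.

**Theorem 3.3.** *Let $0<\theta<1$, and assume $A_1$–$A_3$ and $A_5$.*

*(a) Under $A_6$, the sequences $\{x^k\}$, $\{y^k\}$ and $\{w^k\}$ converge to one point of $\Omega$, for every $x^0\in C$ and every choice of subgradients.*

*(b) Let $x^0\in\operatorname{int}C$, and take $\delta>0$ with $B(x^0,\delta)\subset D$. Then for all $N\ge1$,*

$$\min_{0\le k<N}\Delta_k\le\frac{(R_1/\delta)^{s/N}}{\theta(1-\gamma)\,[a(1-\theta)^2]^s}\ \omega\Big(\frac R{\sqrt{\theta N}}\Big).\tag{3.5}$$

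*If $x^0\in\operatorname{int}C$, the subdifferentiability in $A_3$ can be omitted in both parts.*

For linear $\omega$, (3.5) and (2.2) give the order $N^{-1/2}$ for the smallest $t_k\|r(x^k)\|^2$. This is the order that estimate (3.5) of [1] yields under $A_4$.

**Proof.** If $x^k\in\operatorname{int}C$, then $z^k$, $\hat w^k$ and $x^{k+1}$ are interior points too. Convex functions are subdifferentiable at interior points, and subgradients are used only at the points $z^k$. This justifies the last sentence of the theorem.

For $x\in D$, consider the symmetric convex set

$$M(x)=(D-x)\cap(x-D).$$

It is a translate of the region introduced by Macbeath [8]. We use its volume to measure how deep $x$ lies in $D$. Put $e^k=x^k-w^k$ and $\lambda=a(1-\theta)^2$.

**Step 1.** *We have $M(x^{k+1})\supset\lambda\big(M(x^k)+\theta[-e^k,e^k]\big)$.*

*Proof of Step 1.* For every convex combination of points of $D$, we have $M(\sum\lambda_iu_i)\supset\sum\lambda_iM(u_i)$. Also $0\in M(u)$ for all $u\in D$. The midpoint $m$ of $[x^k,w^k]$ satisfies $M(m)\supset\frac12[-e^k,e^k]$, and

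$$\hat w^k=(1-\theta)^2x^k+2\theta(1-\theta)m+\theta^2w^k.$$

Hence $M(\hat w^k)\supset(1-\theta)^2M(x^k)+\theta(1-\theta)[-e^k,e^k]$. Since $S_k(\hat w^k)\in D$, we also have $M(x^{k+1})\supset aM(\hat w^k)$. The claim follows.

By Step 1, the linear spans of the sets $M(x^k)$ increase with $k$. From some index $k_0$ on they equal one subspace $E$, which then contains $e^k$. If $x^0\in\operatorname{int}C$, we may take $k_0=0$ and $E=\mathbb R^s$. For $k\ge k_0$, let $V_k>0$ be the volume of $M(x^k)$ in $E$.

**Step 2.** *If $k\ge k_0$ and $r(x^k)\ne0$, then*

$$V_{k+1}\ge\lambda^s\,\theta(1-\gamma)\,\frac{\Delta_k}{\omega(d_k)}\,V_k.\tag{3.6}$$

*Proof of Step 2.* Let $\tau>0$ be the largest number with $\tau e^k\in M(x^k)$. By symmetry and convexity, every chord of $M(x^k)$ parallel to $e^k$ has length at most $2\tau d_k$. Adding $\theta[-e^k,e^k]$ lengthens each such chord by $2\theta d_k$. Step 1 and Fubini's theorem give

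$$V_{k+1}\ge\lambda^s(1+\theta/\tau)V_k.$$

Put $\tau'=\min\{\tau,1\}$ and apply Lemma 2.3 to $u=x^k+\tau'e^k\in D$. By (2.2), we obtain $(1-\gamma)\tau'\Delta_k\le\omega(d_k)$. Since $1+\theta/\tau\ge\theta/\tau'$, (3.6) follows.

**Step 3.** *Parts (a) and (b) hold.*

*Proof of Step 3.* If (a) fails, then $\Delta_k$ is eventually bounded away from zero by Lemma 2.2(d), while $\omega(d_k)\to0$. Then (3.6) gives $V_{k+1}/V_k\to\infty$. This is impossible because $D$ is bounded.

For (b), we may assume that $\Delta_k>0$ for all $k<N$. We have $V_N/V_0\le(R_1/\delta)^s$. Multiplying the inequalities (3.6) gives

$$\Big(\prod_{k<N}\Delta_k\Big)^{1/N}\le\frac{(R_1/\delta)^{s/N}}{\theta(1-\gamma)\lambda^s}\Big(\prod_{k<N}\omega(d_k)\Big)^{1/N}.$$

By the arithmetic–geometric mean inequality and concavity, the last factor is at most $\omega(\frac1N\sum_{k<N}d_k)$. By (2.3), $\sum d_k^2\le R^2/\theta$. So $\frac1N\sum_{k<N}d_k\le R/\sqrt{\theta N}$, and (3.5) follows. ∎

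For $\theta=1/(s+1)$, the constant in (3.5), apart from the factor $(R_1/\delta)^{s/N}$, is at most $e^2(s+1)a^{-s}/(1-\gamma)$. It is therefore $O(s)$ if $a\ge s/(s+1)$. For fixed $a$, the factor $a^{-s}$ cannot be removed.

**Proposition 3.4.** *Fix $\beta,\gamma,\sigma,\theta$, let $\alpha_k=a$ for all $k$, and suppose that $7a^{s-2}\le1$. For every large $N$ there are data on $C=\mathbb R^s_+$ satisfying $A_1$–$A_3$, $A_5$, $A_6$, a run from an interior point, and admissible $R_1,\delta,\omega$ such that $(R_1/\delta)^{s/N}\le2$ and*

$$\min_{0\le k<N}\Delta_k\ge\frac{\gamma}{29}\,a^{2-s}\,\omega\Big(\frac R{\sqrt{\theta N}}\Big).$$

**Proof.** Write $x=(p,h_1,\dots,h_{s-1})$. Put $\eta=7a^{s-2}$, $\Lambda=\sqrt{8N}$, $\delta=a^{s-2}/\Lambda$ and $L=3\beta/(1-\gamma)$. Take

$$g(x)=\max\{\|x\|,\ (1+\eta)p-\Lambda\min_ih_i\},\qquad f(x,y)=L(g(y)-g(x)),$$

with $S_k(x)=(p,0,\dots,0)$ and $x^0=(2,\delta,\dots,\delta)$. Then $\Omega=\{0\}$. If $0<\|x\|\le3$, then $y(x)=0$ and the linesearch accepts the step $\gamma$. We may take $R_1=4$.

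On $D$ we have $\|x\|\le g(x)\le\|x\|+4\eta$, and $g$ is $2\Lambda$-Lipschitz. So $\omega(t)=L(t+\min\{4\eta,2\Lambda t\})$ satisfies (2.5). For large $N$, we have $\omega(R/\sqrt{\theta N})\le29La^{s-2}$ and $(R_1/\delta)^{s/N}\le2$.

We show by induction, for $k\le N$, that $2-8k/\Lambda^2\le p\le2$ and $0\le\Lambda h_i\le6$ at $x^k$, and that each earlier projection changed only one of the coordinates $h_i$.

Suppose this holds at some $k<N$. Some coordinate $h_i$ was left unchanged by the last $\min\{k,s-2\}$ projections, and each Mann step multiplied it by $a$. By the induction hypothesis, or by the choice of $\delta$ if $k<s-2$, we get $\Lambda\min_ih_i\le6a^{s-2}$. Since $p\geq1$, for large $N$ we have

$$(1+\eta)p-\Lambda\min_ih_i\ge p+a^{s-2}>\|x^k\|.$$

By homogeneity, we can take $v^k$ to be $L$ times the gradient of $(1+\eta)p-\Lambda h_i$, where $h_i$ is a smallest coordinate. Then

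$$\Delta_k=\gamma Lg(x^k)\in[\gamma L,4L].$$

Projection onto $H_k$ raises this $h_i$ by at most $4/\Lambda$ and lowers $p$ by at most $8/\Lambda^2$. It changes no other coordinate. The resulting point lies in $C$, so it equals $w^k$. This completes the induction, and $\Delta_k\ge\gamma L$ gives the claim. ∎

## 4 Application to Variational Inequalities

Given $F:C\to\mathbb R^s$ and a convex function $g:C\to\mathbb R$, the mixed variational inequality is the equilibrium problem for

$$f(x,y)=\langle F(x),y-x\rangle+g(y)-g(x).$$

In Algorithm 2.1, $y^k$ is then a forward–backward step and $v^k\in F(z^k)+\partial g(z^k)$.

**Theorem 4.1.** *Let $F$ be monotone and continuous, and let $g$ be convex and continuous on $C$. Assume $A_2$, $A_5$ and $A_6$, and take $0<\theta<1$ and $x^0\in\operatorname{int}C$. Then $\{x^k\}$, $\{y^k\}$ and $\{w^k\}$ converge to one point of $\Omega$. If $F$ and $g$ are Hölder continuous with exponent $\nu\in(0,1]$ on bounded subsets of $C$, then*

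$$\min_{0\le k<N}\|r(x^k)\|=O\big(N^{-\nu^2/(2\nu+4)}\big).$$

**Proof.** Convergence follows from Theorem 3.3. Under the Hölder assumption, $f$ is $\nu$-Hölder in each variable on $D\times D$, with some constant $K$. Then (3.5) gives $\min_{k<N}\Delta_k=O(N^{-\nu/2})$.

Let $r(x^k)\ne0$. If $t_k<\gamma$, the step $t_k/\gamma$ was rejected. Together with (2.4), this gives

$$K\big(t_k\|r(x^k)\|/\gamma\big)^\nu\ge(\beta/2-\sigma)\|r(x^k)\|^2.$$

So $t_k\|r(x^k)\|\ge c\|r(x^k)\|^{2/\nu}$ for some $c>0$ independent of $k$. After decreasing $c$, this also holds when $t_k=\gamma$, because the residuals are bounded. By (2.2), $\Delta_k\ge\sigma c\|r(x^k)\|^{1+2/\nu}$, and the rate follows. ∎

We do not claim that this exponent is optimal. The theorem covers $g(x)=\sum x_i\log x_i$ and $g(x)=-\sum\sqrt{x_i}$ on an orthant, for which both $A_3$ and $A_4$ fail.

For $g=0$, the choice $v^k=F(z^k)$ is bounded, as in the classical methods [9, 12]. However, $\partial_2f(z,z)=F(z)+N_C(z)$, and Theorem 4.1 of [1] allows any element of this set. Normal vectors are added deliberately in the conditional extragradient methods of [3], where their norms are kept bounded. The following example shows that, with $\theta=1$ and a fixed point step, arbitrary normal vectors cannot be allowed even for constant $F$.

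**Example 4.2.** Let $K\subset\mathbb R^2$ be a wedge with apex $0$ and angle $\vartheta<\pi/2$. Take $C=[0,\infty)\times K$, $F\equiv e_1=(1,0,0)$ and $S_k(p,u)=(p,0)$. Let $\beta=\theta=1$, $\gamma=1/2$, $\sigma=1/4$ and $\alpha_k=a<\cos\vartheta$. The solutions of the variational inequality are the points with $p=0$, and $\Omega=\{0\}$.

Suppose that $x^k=(p,u)$, where $p\ge1$, the point $u$ lies on a side of $K$, and $0<\|u\|\tan\vartheta\le1/4$. Then $r(x^k)=e_1$ and $t_k=1/2$. Let $n$ be the unit outer normal of the facet containing $x^k$. Choose $v^k=e_1+\lambda n$, where $\lambda\ge1$ solves

$$\frac{\lambda}{2(1+\lambda^2)}=\|u\|\tan\vartheta.$$

The point $w^k$ then lies over the other side of $K$, at distance $\|u\|/\cos\vartheta$ from the edge. One iteration multiplies $\|u\|$ by $a/\cos\vartheta<1$ and lowers $p$ by at most $\|u\|\tan\vartheta$. Starting from $p=2$ and a sufficiently small $u\neq0$ on a side of $K$, the iterates converge to a point with $p\ge1$, which is not a solution.
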